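# Horizon-Free List Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) algorithm is strongly list replicable if, with high probability, its output and its whole sequence of executed policies lie in a short list determined by the environment. Existing bounds on the list size and on the number of episodes grow polynomially with the horizon $H$. We show that neither has to depend on $H$ when the dynamics are the same at every step. For $S$ states and $A$ actions, we give a polynomial-time algorithm with list size $3S^2A+1$ that uses $\mathrm{poly}(S,A,1/\epsilon,1/\delta)$ episodes. It needs no reward information, and it returns a model that approximates the trajectory distribution of every policy. A deterministic variant has list size $6S^2A$ and logarithmic dependence on $1/\delta$. We also prove that list size $\Omega(SA\min\{S,H\})$ is necessary at inverse-polynomial accuracy, even if only the final policy is constrained. At such accuracy and for all $H\ge S$, the optimal weak and strong list complexities are therefore both $\Theta(S^2A)$.

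## 1 Introduction

Two runs of an RL algorithm in the same environment usually execute different policies and return different answers. List replicability [DPVV23] limits this variation without a shared random seed: each environment should have only a few likely outcomes.

Zhang, Chen, Pavan, Vinodchandran, Yang and Wang [ZCP+25] brought this notion to RL in two forms. The *weak* form constrains the returned policy. The *strong* form also constrains the trace, that is, the sequence of policies executed during learning. They obtained list sizes $O(S^2AH^2)$ and $O(S^3AH^3)$, respectively, using a number of episodes polynomial in $S,A,H,1/\epsilon$ and $1/\delta$. They also proved a lower bound of order $SAH$, and they identified the long horizon as the difficulty that separates RL from bandits.

Their lower bound puts new unknown transition probabilities at each step. It thus leaves open whether long episodes are themselves an obstacle:

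*If the dynamics do not change over time, does a longer horizon make learning harder to replicate?*

There is reason to think so. Optimal policies still depend on time, so they involve $SH$ decisions, many of which can be nearly tied. Transitions of probability $1/H$ can matter, so exploration must handle $\log H$ scales. Each noisy decision changes the later experiments, and the number of traces can multiply at every such decision.

We show that the horizon can nevertheless be removed entirely, and we determine the optimal list size.

**Theoretical Contributions.** All three theorems concern time-homogeneous Markov decision processes (MDPs). As usual in horizon-free RL, the total reward of an episode lies in $[0,1]$. Let $D\le S^2A$ be the number of nonzero transition probabilities.

**Theorem 1.1 (Informal version of Theorem 6.2).** *There is a polynomial-time, strongly $(3D+1)$-list replicable algorithm that uses $\mathrm{poly}(S,A,1/\epsilon,1/\delta)$ episodes for every $H$. Under the model it returns, the trajectory distribution of every policy is within total variation distance $\epsilon$ of the true one.*

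Planning in this model gives a $2\epsilon$-optimal policy for any reward function. The algorithm executes only deterministic Markov policies, as in [ZCP+25]. If its one random number is shared between runs, it is also replicable in the sense of [ILPS22].

The theorem also applies to the time-inhomogeneous model of [ZCP+25], by adding the step index to the state. There it gives strong list size at most $3S^2AH+1$ with polynomially many episodes. This improves even on their bound for the weak notion.

The second result removes the polynomial dependence on $1/\delta$.

**Theorem 1.2 (Informal version of Theorem 6.4).** *There is a deterministic, strongly $6S^2A$-list replicable algorithm with the same accuracy that uses $\mathrm{poly}(S,A,1/\epsilon)\log(2/\delta)$ episodes for every $H$.*

This algorithm uses a fixed table that depends only on $S$ and $A$. We obtain the table by a counting argument.

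The third result shows that these list sizes are optimal.

**Theorem 1.3 (Informal version of Theorem D.1).** *For $\epsilon\le S^{-4}A^{-2}$ and any constant $\delta<1$, every weakly $k$-list replicable algorithm that returns $\epsilon$-optimal policies has $k=\Omega(SA\min\{S,H\})$. This holds with unlimited samples and a known, time-independent reward.*

## 2 Related Work

Replicability with shared randomness was defined in [ILPS22]. It has been studied in tabular RL [EHKS23, KVYZ23, HLYY25] and in linear MDPs [EHK+25], with sample bounds polynomial in the horizon or effective horizon. List replicability was developed in [DPVV23, CMY23], extended to bandit traces in [CPV+25], and extended to RL in [ZCP+25], which is the closest work to ours. We know of no earlier horizon-free guarantee under either notion of replicability.

Without replicability, Jiang and Agarwal [JA18] asked how the number of episodes must depend on $H$. Li, Wang and Yang [LWY21] removed this dependence, even for evaluating all policies, at a cost exponential in $S$. Zhang, Ji and Du [ZJD22] gave a polynomial bound, and Zhou, Zhang, Fazel and Du [ZZFD26] obtained asymptotically optimal regret. These results do not control the number of possible outputs or traces.

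We use several earlier ideas.

- From [ZJD22] we take the plan of first reaching a state and then revisiting it with a stationary policy. That policy is computed in a discounted model from which rare transitions have been deleted. Lemma A.2 is a version of their comparison between horizons.
- Lemma A.1 is a counterpart, for optimal non-stationary policies, of their stability lemma for stationary policies. Monotonicity of optimal values and a related deviation bound are used in [ZZFD26]. Our proof is in the spirit of Sonin's work on martingales with finitely many values [Son08].
- Rounding many numbers with one random shift goes back to [SZ99]. See [Gol19, GL19, DPVV23] for short lists obtained by rounding. Counting nested threshold sets is a main tool of [ZCP+25].
- Our lower bound follows the topological approach of [DPVV23, CMY23].

## 3 Preliminaries

**Markov Decision Process.** Let $M=(\mathcal S,\mathcal A,P,H,s_0)$, with $S=|\mathcal S|\ge2$ and $A=|\mathcal A|$. The unknown kernel $P$ is the same at all steps. An episode produces a trajectory $s_0,a_0,\dots,s_{H-1},a_{H-1},s_H$. A *pair* is an element $x=(s,a)$ of $\mathcal S\times\mathcal A$, and an *edge* is a pair together with a next state. We write $N_x$ for the number of uses of $x$ in an episode.

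A *policy* is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. It is *stationary* if these maps coincide. A *general policy* may be randomized and may depend on the history. Our algorithms break all ties by a fixed rule.

**Models and Rewards.** Let $\bot$ be an extra absorbing state. A kernel $\hat P$ on $\mathcal S\cup\{\bot\}$ is an *$\epsilon$-model* if:

- $\hat P(s'\mid x)=0$ whenever $s'\in\mathcal S$ and $P(s'\mid x)=0$;
- for every general policy, the trajectory distributions under $P$ and $\hat P$ are within total variation distance $\epsilon$.

Consider known rewards $R_h(s,a)\ge0$ whose sum is at most $1$ on every feasible trajectory, and give $\bot$ reward zero. The first condition keeps the total reward in $[0,1]$ under $\hat P$. The second then shows that an optimal policy for $\hat P$ is $2\epsilon$-optimal for $P$. Computing this policy does not enlarge a list.

**List Replicability in RL.** Following [ZCP+25], an algorithm is *weakly $(k,\delta)$-list replicable* if, for each $M$, some set of at most $k$ outputs contains its output with probability at least $1-\delta$. It is *strongly $(k,\delta)$-list replicable* if the same holds for the trace and the output together.

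**Further Notations.** For a kernel $K$, let $\mathrm{Hit}_K(y,T)$ be the largest probability of visiting $y$ at some time in $\{0,\dots,T\}$, starting from $s_0$. The maximum is over general policies and is attained by backward induction. Kernels $K,K'$ are *$\theta$-close* if $|K-K'|\le\theta\min\{K,K'\}$ entrywise.

We sometimes generate transitions from independent *tapes*. The tape of $x$ is an i.i.d. sequence from $P(\cdot\mid x)$, and each use of $x$ reads its next entry.

## 4 Overview of New Techniques

**One Fixed Vector.** For fixed reals $u_1,\dots,u_d$, the vector $(\lfloor u_i+r\rfloor)_i$ takes at most $d+1$ values as $r$ ranges over $[0,1)$. We make the entire run a function of such a vector, with $d\le3D$. Exploration depends only on rounded logarithms of the transition probabilities. It never branches on observed visit counts or on the order in which rare transitions happen to appear.

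**Canonical Exploration.** The learner cannot read this vector at will, because small probabilities require many samples. We give each pair a level $n(x)$, at which its transitions of probability at least about $\eta/n(x)$ are known. An auxiliary model kills the trajectory with probability $1/n(x)$ at each use of $x$. This killing dominates the unknown transitions, so we can compute a multiplicative approximation to the killed process. If a policy is often killed at $x$, it collects enough samples to double $n(x)$.

There may be about $SA\log H$ doublings, so we cannot afford new episodes for each. We build the exploring policies from stationary policies and from level sets of hitting probabilities. The former change only when a new edge becomes known. Between such changes the latter only grow. Hence polynomially many experiments support all the doublings.

**The Final Model.** The final estimate for $x$ must be rounded at precision about $n(x)^{-1/2}$. Since $n(x)$ depends on $r$, this could multiply the list size. We show that $n(x)$ is within a polynomial factor of a quantity that depends only on $M$. Two precisions per pair then suffice.

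**Small Failure Probability.** A run can be abandoned when it comes near a rounding boundary, but the time of abandonment is noisy and is visible in the trace. A growing safety margin leaves only two possible times. We choose the next shift from the history of these times so that only $O(S^2A)$ histories can occur.

**Hardness.** A random waiting time and a deadline make the value of an action a piecewise linear function of the chance that a clock rings in time. One transition distribution can control this function independently on $\Omega(\min\{S,H\})$ intervals. This embeds $\Omega(S\min\{S,H\})$ independent choices among $A$ actions.

## 5 Canonical Exploration

This section describes an ideal procedure that receives exact answers to rounded queries. Section 6 implements it from samples.

**Parameters.** Fix $\epsilon\in(0,1)$. Let $\alpha$ be the largest number in $\{1/2,1/4,\dots\}$ with $84S^5A\alpha\ln(4S/\alpha)\le\epsilon$. Set

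$$
\lambda=\ln\frac{4S}{\alpha},\qquad L=\Big\lceil\frac HS\Big\rceil,\qquad \gamma=e^{-\lambda/L},\qquad \Delta=\frac{\alpha}{80S^2},\qquad \eta=\frac\Delta S,
$$

$$
p=\frac{\alpha^2}{8S},\qquad \kappa=6S^3A\lambda\alpha,\qquad \Lambda=\frac{2S}{p},\qquad J=2S^6A^2 .
$$

Only $L$ and $\gamma$ depend on $H$. Note that $\alpha\le\kappa$ and $7S^2\kappa\le\epsilon/2$.

**Queries.** Fix a shift $r\in[0,1)$. Let $[0]_r=0$, and for $w>0$ let

$$[w]_r=\exp\big(\Delta\lfloor \Delta^{-1}\ln w+r\rfloor\big)\in[e^{-\Delta}w,\ e^{\Delta}w].$$

- The *coarse query* $(x,m)$ returns all states $s'$ with $[P(s'\mid x)]_r\ge\eta/m$, together with these rounded values. The corresponding edges are then *known*. At least one is returned, since some entry is at least $1/S$.
- The *fine query* $(x,m)$ returns $c(s')=\lfloor\alpha^{-1}\sqrt{mP(s'\mid x)}+r\rfloor$ for all $s'\in\mathcal S$.

**Auxiliary Kernels.** The procedure maintains levels $n(x)\in\{1,2,4,\dots\}$. If $n(x)=1$, let $\tilde P(\cdot\mid x)$ be the point mass $\mathbf 1_\bot$. Otherwise let it be the answer to the coarse query $(x,n(x))$, normalized to sum to one. Define

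$$\tilde P_n(\cdot\mid x)=\Big(1-\frac1{n(x)}\Big)\tilde P(\cdot\mid x)+\frac1{n(x)}\mathbf 1_\bot .$$

Let $\sigma_x$ be a stationary policy that maximizes, from every state, the expected $\gamma$-discounted number of uses of $x$ under $\tilde P$.

For a stationary policy $\sigma$ and a state $y\in\mathcal S$, let $(z_t)$ be the chain of $\sigma$ under $\tilde P_n$. Let $T_y\ge0$ be its hitting time of $y$. Define

$$
g_{\sigma,y}(z)=\mathbb E_z[\gamma^{T_y}],\qquad q(\sigma,y)=\frac{1}{n(y,\sigma(y))}\,\mathbb E_y\sum_{t\ge0}\gamma^t\,\mathbb 1[z_t=y].
$$

Since $g_{\sigma,y}(y)=1$, one of the $S$ intervals $[(i-1)/S,\,i/S)$, $1\le i\le S$, contains no value of $g_{\sigma,y}$ on $\mathcal S$. For the least such $i$, put

$$B(\sigma,y)=\{z\in\mathcal S: g_{\sigma,y}(z)\ge i/S\}.$$

A *block* consists of $W$ episodes of one policy. The number $W$ is chosen in Section 6.

**Algorithm 1: Canonical Exploration with shift $r$**

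1. Set $n\equiv1$ and $Y=\emptyset$.
2. Add to $Y$ each $y\in\mathcal S\setminus Y$ with $\mathrm{Hit}_{\tilde P_n}(y,H-L)\ge\alpha$. Permanently store its backward induction policy $\pi^y$, extended by a fixed action at later steps.
3. If $q(\sigma_{x'},y)<\alpha$ for all pairs $x'$ and all $y\in Y$, go to Step 6. Otherwise take the first violating $(x',y)$. Put $\sigma=\sigma_{x'}$, $x=(y,\sigma(y))$ and $B=B(\sigma,y)$.
4. If the triple $(\sigma,y,B)$ has not occurred before, execute a block of the policy
$$\pi_h(z)=\begin{cases}\sigma(z)&z\in B,\\ \pi^y_h(z)&z\notin B.\end{cases}\tag{1}$$
5. Double $n(x)$, make the coarse query $(x,n(x))$, and return to Step 2.
6. Let $G=\{s\in\mathcal S:\mathrm{Hit}_{\tilde P_n}(s,H-L)\ge5\kappa\}$. For each $x\in G\times\mathcal A$, let $\bar n(x)$ be the least integer power of $\Lambda$ that is at least $n(x)$. Make the fine query $(x,\bar n(x))$ and set $\hat P(s'\mid x)\propto c(s')^2$. Send all other pairs to $\bot$. Return $\hat P$.

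The procedure ignores the episodes it collects, so its trace and output are determined by $M$ and $r$. The following statements hold for every $r$ and are proved in Appendix B.

**Lemma 5.1.** *Algorithm 1 performs at most $SA\log_2(4L/\alpha)$ doublings and executes at most $J$ blocks.*

**Lemma 5.2.** *When $n(x)$ is doubled from $m$ to $2m$, the policy (1) of that iteration satisfies $\mathbb E^\pi\min\{1,N_x/m\}\ge p$ in the true MDP.*

**Lemma 5.3.** *The output $\hat P$ is an $\epsilon$-model.*

Let $\nu(x)\ge1$ be the largest expected number of uses of $x$ in $L$ steps under $P$, over all starting states and general policies. This number does not depend on $r$.

**Lemma 5.4.** *In Step 6, each $x\in G\times\mathcal A$ satisfies $n(x)\ge2$ and $\nu(x)\le n(x)\le\Lambda\nu(x)$.*

Put $m_x=\Lambda^{\lceil\log_\Lambda\nu(x)\rceil}$. By Lemma 5.4, $\bar n(x)\in\{m_x,\Lambda m_x\}$. Let $\mathrm{Crit}(M)$ consist of the finite numbers among

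$$
\Delta^{-1}\ln P(s'\mid x),\qquad \alpha^{-1}\sqrt{m_xP(s'\mid x)},\qquad \alpha^{-1}\sqrt{\Lambda m_xP(s'\mid x)},
$$

taken over all edges. It has at most $b:=3S^2A$ elements, of which at most $3D$ are nonzero.

**Corollary 5.5.** *As $r$ ranges over $[0,1)$, Algorithm 1 produces at most $3D+1$ combinations of trace and output.*

## 6 Strongly $k$-list Replicable Horizon-Free Algorithms

Given $\tau,\delta_0\in(0,1)$, set

$$\iota=\ln\frac{2J}{\delta_0},\qquad W_0=\Big\lceil\frac{\iota}{\tau^2\Delta^4}\Big\rceil,\qquad W=\Big\lceil\frac{4W_0}{p}\Big\rceil .$$

The procedure $\mathrm{Sampled}(r)$ is Algorithm 1 with one change. In each query about $x$, it replaces $P(\cdot\mid x)$ by the empirical distribution $\bar P(\cdot\mid x)$ of the first $n(x)W_0$ observed transitions from $x$. If there are too few observations, or if it is about to start block $J+1$, it stops with an arbitrary output.

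Each query consists of $S$ *readings*, one per next state. A reading has a value $u$ and an integer cutoff $j$:

- in a coarse query $(x,m)$, $u=\Delta^{-1}\ln P(s'\mid x)$ and $j=\lceil\Delta^{-1}\ln(\eta/m)\rceil$, where $\ln0=-\infty$;
- in a fine query $(x,m)$, $u=\alpha^{-1}\sqrt{mP(s'\mid x)}$ and $j=1$.

In both cases the answer is determined by $\max\{\lfloor u+r\rfloor,j-1\}$. The *margin* of the reading is the distance from $u+r$ to $\{j,j+1,\dots\}$, capped at $1$. Using $\bar P$ in place of $P$ gives an empirical value $\bar u$, an empirical answer and an empirical margin.

**Lemma 6.1.** *Fix $r$. Run Algorithm 1 with exact answers, and also compute the empirical readings from its episodes. With probability at least $1-\delta_0$, enough observations are available at every query, and every reading has the following properties:*

- *its true and empirical margins differ by at most $\tau$;*
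- *if either margin exceeds $\tau$, its true and empirical answers agree.*

**Algorithm 2: Random shift**

1. Set $\tau=\delta/(4b)$ and $\delta_0=\delta/2$.
2. Draw $r$ uniformly from $[0,1)$ and run $\mathrm{Sampled}(r)$.

**Theorem 6.2.** *Let $\epsilon,\delta\in(0,1)$. Algorithm 2 uses at most $JW=\mathrm{poly}(S,A,1/\epsilon,1/\delta)$ episodes and $\mathrm{poly}(S,A,H,1/\epsilon,1/\delta)$ real arithmetic operations. For every $M$ there is a list of at most $3D+1$ entries, each a trace together with an $\epsilon$-model, that contains its trace and output with probability at least $1-\delta$. Two runs that share $r$ have the same trace and output with probability at least $1-2\delta$.*

The deterministic algorithm needs the following table.

**Lemma 6.3.** *There is a map $\varphi$ from binary words of length at most $2b$ to $\{i/(128b):0\le i<128b\}$ that takes more than $b$ values on every prefix-closed set of $2b$ words.*

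**Algorithm 3: Deterministic restarts**

1. Set $\tau=1/(1280bJ)$ and $\delta_0=\delta/(2b)$. Let $v$ be the empty word.
2. Start an *attempt*: run $\mathrm{Sampled}(\varphi(v))$ from scratch on fresh episodes.
3. After each query, let $t$ be the number of blocks executed in this attempt. If any reading made so far in this attempt has empirical margin at most $3t\tau$, abort the attempt, append $t\bmod2$ to $v$, and go to Step 2.
4. Return the output of the first attempt that finishes. After $2b$ aborted attempts, stop with an arbitrary output.

**Theorem 6.4.** *Let $\epsilon,\delta\in(0,1)$. Algorithm 3 uses at most $2bJW\le\mathrm{poly}(S,A,1/\epsilon)\log(2/\delta)$ episodes. For every $M$ there is a list of at most $6S^2A$ entries, each a trace together with an $\epsilon$-model, that contains its trace and output with probability at least $1-\delta$.*

The proofs are in Appendix C.

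## 7 Conclusion

For time-homogeneous MDPs with $H\ge S$, the optimal list size at small inverse-polynomial error is $\Theta(S^2A)$. It can be attained for the whole trace, with a number of episodes independent of $H$.

Several questions remain. Our polynomials have high degree: the parameters above give $\tilde O(S^{49}A^{10}\epsilon^{-6}\delta^{-2})$ episodes in Theorem 6.2, with no hidden dependence on $H$, and we have not optimized them. Our list bounds do not match when $H\ll S$, and the lower bound does not cover constant $\epsilon$. Finally, the table in Lemma 6.3 can be found by exhaustive search, but we have no efficient deterministic construction.

## Appendix A. Perturbation Analysis in Time-Homogeneous MDPs

**Lemma A.1.** *Let $K,K'$ be $\theta$-close kernels on a finite state space with at most $S$ non-absorbing states, where $\theta\le1/(2S)$. Fix a starting state, a target $y$ and a time $T$. Let $\pi$ be the backward induction policy for hitting $y$ by time $T$ under $K$. Then its success probabilities under $K$ and $K'$ differ by at most $4S\theta$. In particular,*

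$$|\mathrm{Hit}_K(y,T)-\mathrm{Hit}_{K'}(y,T)|\le4S\theta .$$

*Proof.* Make $y$ absorbing in both kernels. Let $v_t(z)\in[0,1]$ be the optimal success probability under $K$ from state $z$ at time $t$. It is nonincreasing in $t$, and $v_T$ is the indicator of $y$. Also,

$$v_t(z)=\sum_{z'}K(z'\mid z,\pi_t(z))\,v_{t+1}(z').$$

Run $\pi$ under $K'$, with states $z_t$ and history $\mathcal F_t$. Define

$$X_t=v_t(z_t),\qquad I_t=|v_{t+1}(z_{t+1})-v_{t+1}(z_t)|,\qquad I=\mathbb E\sum_{t<T}I_t .$$

The drift $\beta_t=\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t$ equals

$$\sum_{z'}(K'-K)(z'\mid z_t,\pi_t(z_t))\,\big(v_{t+1}(z')-v_{t+1}(z_t)\big).$$

Hence $|\beta_t|\le\theta\,\mathbb E[I_t\mid\mathcal F_t]$ and $|\mathbb EX_T-X_0|\le\theta I$. It remains to show that $I\le4S$.

Fix a non-absorbing state $w$ and let $Z_t=|X_t-v_t(w)|\in[0,1]$. If $z_t=w$, then $Z_{t+1}-Z_t=I_t$. Otherwise Jensen's inequality gives

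$$\mathbb E[Z_{t+1}\mid\mathcal F_t]-Z_t\ge-|\beta_t|-\big(v_t(w)-v_{t+1}(w)\big).$$

The differences $v_t(w)-v_{t+1}(w)$ are nonnegative and sum to at most $1$. Summing over $t$ therefore gives

$$\mathbb E\sum_{t<T}\mathbb 1[z_t=w]\,I_t\le2+\theta I .$$

At absorbing states $I_t=0$. Summing over $w$ gives $I\le S(2+\theta I)$, so $I\le4S$. The last claim follows by also exchanging $K$ and $K'$. ∎

**Lemma A.2.** *For every kernel $K$ on $\mathcal S\cup\{\bot\}$ and every $y\in\mathcal S$,*

$$\mathrm{Hit}_K(y,H-1)\le S\cdot\mathrm{Hit}_K(y,H-L).$$

*Proof.* Put $T=H-1$ and $d=L-1$, so that $Sd\le T$. We may assume $d\ge1$. Make $y$ absorbing, and let $V_k(z)$ be the optimal probability of hitting it within $k$ steps from $z$.

Run an optimal policy for $T$ steps. On success, the states $z_0,z_d,\dots,z_{Sd}$ all lie in $\mathcal S$, so two of them coincide.

Fix $i<S$. Let $j$ be the first index in $\{i+1,\dots,S\}$ with $z_{jd}=z_{id}$, if there is one. At the stopping time $jd$, the conditional probability of success is at most

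$$V_{T-jd}(z_{id})\le V_{T-d-id}(z_{id}).$$

So the probability that $j$ exists and the policy succeeds is at most $\mathbb E\,V_{T-d-id}(z_{id})\le V_{T-d}(s_0)$. Summing over the $S$ choices of $i$ proves the claim. ∎

## Appendix B. Missing Proofs in Section 5

We use two probabilistic descriptions.

**Coins.** Attach to each use of a pair $x$ an independent coin with heads probability $1/n(x)$. The kernel $\tilde P_n$ is obtained from $\tilde P$ by moving to $\bot$ at the first head. Let $P_n$ be obtained from the true kernel by moving to $\bot$ at the first head or the first unknown edge. Thus $P_n(s'\mid x)=(1-1/n(x))P(s'\mid x)$ on known edges, and the remaining mass goes to $\bot$. A chain is *killed at $y$ at time $t$* if $z_t=y$ and $z_{t+1}=\bot$.

**A random deadline.** Let $\Gamma$ be independent of everything else, with $\Pr[\Gamma\ge t]=\gamma^t$. For the chain of $\sigma$ under $\tilde P_n$ started at $z$, the probability of being killed at $y$ at a time at most $\Gamma$ is $g_{\sigma,y}(z)\,q(\sigma,y)$.

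**Lemma B.1.** *The kernels $P_n$ and $\tilde P_n$ are $5\Delta$-close. Lemma A.1 thus applies to them with error $20S\Delta=\alpha/(4S)$.*

*Proof.* Rows with $n(x)=1$ agree. Suppose $n(x)\ge2$. The unknown edges of $x$ have total probability at most $Se^\Delta\eta/n(x)\le2\Delta/n(x)\le\Delta$. So the ratio $P_n(\bot\mid x)/\tilde P_n(\bot\mid x)$ lies in $[1,1+2\Delta]$.

The rounded probabilities of the known edges have a sum in $[e^{-\Delta}(1-\Delta),e^\Delta]$. On each known edge, the ratio of the two kernels therefore lies in $[e^{-4\Delta},e^{4\Delta}]$. Finally, $e^{4\Delta}-1\le5\Delta$. ∎

*Proof of Lemma 5.1.* A doubling of $n(x)$ requires $\alpha\le q(\sigma,y)\le1/((1-\gamma)n(x))$. Since $1-\gamma\ge1/(2L)$, no level exceeds $4L/\alpha$. This bounds the number of doublings.

The set of known edges only grows, and for fixed $M$ and $r$ it determines $\tilde P$. The run thus has at most $S^2A+1$ phases in which $\tilde P$ is constant. Within a phase, the $SA$ policies $\sigma_x$ are fixed.

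Within a phase, raising a level can only increase the entries of $\tilde P_n$ between states of $\mathcal S$. Hence every $g_{\sigma,y}$ is pointwise nondecreasing. For fixed $\sigma$, $y$ and $i$, the nonempty sets $\{g_{\sigma,y}\ge i/S\}$ are then nested, so there are at most $S$ of them. The total number of triples is at most

$$(S^2A+1)\cdot SA\cdot S\cdot S\cdot S\le J. \qquad∎$$

*Proof of Lemma 5.2.* Apply Lemmas A.1 and B.1 with the levels in force when $y$ entered $Y$. They show that $\pi^y$ hits $y$ by time $H-L$ with probability at least $\alpha/2$ in the killed true process, and hence under $P$. The policy $\pi$ follows $\pi^y$ until it enters $B$, and $y\in B$. So under $P$ it enters $B$ by time $H-L$ with probability at least $\alpha/2$.

Now use the levels just before the doubling. Write $g=g_{\sigma,y}$ and $q=q(\sigma,y)\ge\alpha$. Start the chain of $\sigma$ under $\tilde P_n$ at some $z\in B$. Let $f$ be the probability that it is killed at $y$ by time $\Gamma$ without visiting $\mathcal S\setminus B$. We have $g(z)\ge i/S$, while $g<(i-1)/S$ on $\mathcal S\setminus B$. The strong Markov property and the memorylessness of $\Gamma$ give

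$$\frac iS\,q\le g(z)\,q\le f+\frac{i-1}{S}\,q .$$

Thus $f\ge\alpha/S$. Also $\Pr[\Gamma\ge L]=\alpha/(4S)$. So with probability at least $3\alpha/(4S)$, the chain is killed at $y$ in its first $L$ steps without visiting $\mathcal S\setminus B$.

This is a hitting event: make $\mathcal S\setminus B$ absorbing, and give $y$ its own copy of $\bot$. By Lemma A.1 with a single action, the event has probability at least $\alpha/(2S)$ under $P_n$.

At each use of $x$, the probability of a head is $1/m$, and the probability of being killed under $P_n$ is at most $2/m$. Therefore, in the true process started at $z$, a coin of $x$ shows heads within $L$ steps and before leaving $B$ with probability at least $\alpha/(4S)$.

Combining the two stages, an episode of $\pi$ contains a head at $x$ with probability at least $\alpha^2/(8S)=p$. Given the trajectory, the probability of such a head is at most $\min\{1,N_x/m\}$. ∎

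The next lemma shows that the stopping rule, which examines only a few policies, controls all of them.

**Lemma B.2.** *In Step 6, $n(x)\ge2$ for all $x\in Y\times\mathcal A$, and $\mathrm{Hit}_{P_n}(\bot,H)\le\kappa$.*

*Proof.* Fix $x=(s,a)$ with $s\in Y$. Let $U(z)$ be the optimal discounted number of uses of $x$ from $z$ under $\tilde P$, and put $N=U(s)\ge1$. Using $x$ requires reaching $s$, so $0\le U\le N$. Any action other than $a$ at $s$ has value at most $\gamma N<N$. Hence $\sigma_x(s)=a$.

Run $\sigma_x$ from $s$ under $\tilde P$, with coins attached. The number of visits to $s$ up to time $\Gamma$ is geometric on $\{1,2,\dots\}$ with mean $N$. So a coin of $x$ shows heads by time $\Gamma$ with probability $N/(N+n(x)-1)$.

Pairs at states outside $Y$ have level $1$, so $\tilde P$ sends them directly to $\bot$. On the event just described, the first head therefore occurs at a state of $Y$, by time $\Gamma$. The stopping rule gives

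$$\frac{N}{N+n(x)-1}\le\sum_{y\in Y}q(\sigma_x,y)\le S\alpha .$$

Since $S\alpha<1/2$, we obtain $N\le2S\alpha\,n(x)$. In particular, $n(x)\ge2$.

Now run any general policy under $\tilde P_n$. Since $U\ge0$ and $U(\bot)=0$, the Bellman inequality for $\tilde P$ implies

$$\mathbb 1[(s_t,a_t)=x]\le U(s_t)-\gamma\,\mathbb E[U(s_{t+1})\mid s_t,a_t].$$

Summing over $t<H$ gives $\mathbb EN_x\le N(1+(1-\gamma)H)\le N(1+\lambda S)$. The probability of being killed at a use of $x$ is $\mathbb EN_x/n(x)\le4S^2\lambda\alpha$.

By Step 2 and Lemma A.2, each state of $\mathcal S\setminus Y$ is visited by time $H-1$ with probability at most $S\alpha$. Thus

$$\mathrm{Hit}_{\tilde P_n}(\bot,H)\le4S^3A\lambda\alpha+S^2\alpha .$$

Passing to $P_n$ adds at most $\alpha/(4S)$, and the total is at most $\kappa$. ∎

*Proof of Lemma 5.3.* Fix a general policy and run it under $P$, with coins attached. By Lemma B.2, a head or an unknown edge occurs with probability at most $\kappa$.

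Given a trajectory that uses some pair $x$ more than $n(x)$ times, a head occurs with probability at least $1/2$. Such trajectories therefore have total probability at most $2\kappa$.

For $s\notin G$, Lemmas A.1 and B.1 give $\mathrm{Hit}_{P_n}(s,H-L)\le6\kappa$. Lemma A.2 then gives $\mathrm{Hit}_{P_n}(s,H-1)\le6S\kappa$. So the true trajectory takes an action outside $G$ with probability at most $\kappa+6S^2\kappa$.

Except with probability $(3+6S^2)\kappa\le\epsilon/2$, the trajectory thus reads only the first $n(x)$ entries of the tapes of the pairs $x\in G\times\mathcal A$.

For such a pair, let $v=\alpha c/\sqrt{\bar n(x)}$, where $c$ is the answer to the fine query. Then

$$\big\|v-\sqrt{P(\cdot\mid x)}\big\|_2\le\alpha\sqrt{S/n(x)}<1 .$$

So $v\ne0$, and $\sqrt{\hat P(\cdot\mid x)}=v/\|v\|_2$. Normalization at most doubles the distance to a unit vector. Hence

$$h_x^2:=\big\|\sqrt{\hat P(\cdot\mid x)}-\sqrt{P(\cdot\mid x)}\big\|_2^2\le\frac{4\alpha^2S}{n(x)}.$$

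This squared Hellinger distance is subadditive over products, and its square root bounds total variation. The relevant tape entries for $P$ and $\hat P$ can therefore be coupled so that they all agree except with probability

$$\Big(\sum_{x\in G\times\mathcal A}n(x)h_x^2\Big)^{1/2}\le2\alpha S\sqrt A\le\epsilon/2 .$$

Use the same policy randomness in both models. The two trajectories then agree with probability at least $1-\epsilon$. The support condition holds because $P(s'\mid x)=0$ implies $c(s')=0$. ∎

*Proof of Lemma 5.4.* Let $x=(s,a)$ with $s\in G$. Since $5\kappa\ge\alpha$, we have $G\subseteq Y$, so $n(x)\ge2$ by Lemma B.2. An episode splits into at most $S$ segments of at most $L$ steps. Lemma 5.2, applied to the last doubling of $n(x)$, gives

$$p\le\frac{2\,\mathbb E^\pi N_x}{n(x)}\le\frac{2S\nu(x)}{n(x)} .$$

This is the upper bound.

For the lower bound, let $w$ be the largest probability, under $P$ and starting from $s$, that a coin of $x$ shows heads within $L$ steps. By Lemmas A.1 and B.1, some policy reaches $s$ under $P$ by time $H-L$ with probability at least $4\kappa$. On arrival, switch to a policy attaining $w$. Lemma B.2 applies to this general policy and gives $4\kappa w\le\kappa$. So $w\le1/4$.

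In any run of $L$ steps, after any history, the probability of a further head at $x$ is at most $w$. The expected number of such heads is thus at most $\sum_{i\ge1}w^i\le1/3$. It also equals the expected number of uses of $x$ divided by $n(x)$. Hence $\nu(x)\le n(x)$. ∎

*Proof of Corollary 5.5.* By Lemma 5.4, all answers are determined by the integers $\lfloor u+r\rfloor$ with $u\in\mathrm{Crit}(M)$. These integers therefore determine the trace and the output. As $r$ increases through $[0,1)$, each of them changes at most once, and the one with $u=0$ never changes. ∎

## Appendix C. Missing Proofs in Section 6

*Proof of Lemma 6.1.* For fixed $r$, the blocks and queries of Algorithm 1 form a deterministic sequence. We use three families of events. None requires a union bound over the levels.

**Enough observations.** Consider the block of a triple $(\sigma,y,B)$, and let $x=(y,\sigma(y))$. Let $m^*$ be the largest level from which $n(x)$ is doubled in an iteration with this triple. Apply the Chernoff bound to the variables $\min\{1,N_x/m^*\}$, whose mean is at least $p$ by Lemma 5.2. Except with probability $e^{-Wp/8}\le e^{-\iota}$, the block contains at least $m^*Wp/2\ge2m^*W_0$ uses of $x$.

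This suffices for every coarse query associated with the triple. A fine query needs the same number of observations as the last coarse query about its pair, which exists by Lemma 5.4.

**Coarse readings.** Fix an edge of probability $w$. Let $C_t$ count its occurrences among the first $t$ entries of its tape, and put $\xi=\tau\Delta/4$. For $\zeta=\pm\xi$, the process $\exp(\zeta C_t-tw(e^\zeta-1))$ is a nonnegative supermartingale. Ville's maximal inequality and the bound $e^\zeta-1\le\zeta+\zeta^2$ show that, except with probability $2e^{-\iota}$,

$$|C_t-tw|\le\xi tw+\iota/\xi\qquad\text{for all }t.$$

We have $W_0\ge64S\iota/(\tau^2\Delta^3)=4\iota/(\xi^2\eta)$. Taking $t=mW_0$, the empirical frequency $\bar w$ at every level $m$ satisfies

$$|\bar w-w|\le\xi\Big(w+\frac{\eta}{4m}\Big).$$

If $w\ge\eta/(4m)$, then $|\ln\bar w-\ln w|\le4\xi$, so $|\bar u-u|\le\tau$. Otherwise both $w$ and $\bar w$ are at most $\eta/(2m)$, so $u,\bar u\le j-2$. In the latter case both margins equal $1$ and the answers agree.

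**Fine readings.** Each edge has at most one fine reading, with the deterministic sample size $t=n(x)W_0$. The Chernoff bound and the inequality $\mathrm{KL}(w'\|w)\ge(\sqrt{w'}-\sqrt w)^2$ give $|\sqrt{\bar w}-\sqrt w|\le\sqrt{\iota/t}$, except with probability $2e^{-\iota}$. Since $\bar n(x)\le\Lambda n(x)$,

$$|\bar u-u|\le\frac1\alpha\sqrt{\frac{\Lambda\iota}{W_0}}\le\frac{4S\Delta^2}{\alpha^2}\,\tau\le\tau .$$

The total failure probability is at most $(J+4S^2A)e^{-\iota}\le\delta_0$.

Finally, suppose $|\bar u-u|\le\tau$. Then the margins differ by at most $\tau$. If the answers differ, some integer that is at least $j$ lies between $u+r$ and $\bar u+r$, so both margins are at most $\tau$. ∎

*Proof of Theorem 6.2.* Except with probability $2b\tau=\delta/2$, every number $u+r$ with $u\in\mathrm{Crit}(M)$ is at distance greater than $\tau$ from the integers. All true margins then exceed $\tau$.

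Fix such an $r$, and run $\mathrm{Sampled}(r)$ and Algorithm 1 on the same tapes. On the event of Lemma 6.1, induction over the queries shows that the two runs coincide. Lemma 5.3 and Corollary 5.5 give the required list. A union bound over two runs gives the statement about shared $r$.

The episode bound holds by construction. The bound on the number of doublings in Lemma 5.1 does not depend on the answers being correct. Each iteration needs only backward induction, linear systems and discounted planning. Since $1/(1-\gamma)\le2H$, policy iteration solves the planning problems in polynomially many operations [Ye11]. ∎

*Proof of Lemma 6.3.* Choose the values of $\varphi$ independently and uniformly. Prefix-closed sets of $2b$ words are binary trees with $2b$ nodes, so there are at most $4^{2b}$ of them.

If such a set carries at most $b$ values, then some $b$ of its words already carry all of them. This has probability at most $\binom{2b}{b}128^{-b}\le32^{-b}$. The total failure probability is at most $2^{-b}<1$. ∎

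*Proof of Theorem 6.4.* Couple each attempt with Algorithm 1 for the same shift, on fresh tapes. With probability at least $1-2b\delta_0=1-\delta$, the event of Lemma 6.1 holds for every attempt. We work on this event.

The first query of an attempt follows its first block, so $t\ge1$ at every check. Any answer that the attempt goes on to use has empirical margin greater than $3\tau$ and is therefore correct. So an attempt follows Algorithm 1 until it aborts. Its *outcome* is either completion or an abort after $t$ blocks. The shift and the outcome determine the attempt's trace, and also its output if it completes.

**Each shift has at most two outcomes.** Suppose Algorithm 1 executes $J_r\le J$ blocks with shift $r$. Let $t^*$ be the least $t\le J_r$ such that some reading made after at most $t$ blocks has true margin at most $(3t+1)\tau$. Call $r$ *bad* if $t^*$ exists. These definitions do not involve the samples.

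An abort after $t$ blocks implies that $r$ is bad and $t\ge t^*$. In particular, an attempt with a shift that is not bad completes.

Suppose $r$ is bad. The reading that defines $t^*$ has empirical margin at most $(3t^*+2)\tau<3(t^*+1)\tau$. Every block is followed by a query. So if $t^*<J_r$, the attempt aborts after $t^*$ or $t^*+1$ blocks. If $t^*=J_r$, it aborts after $t^*$ blocks or completes. When two abort times are possible, their parities differ.

**At most $b$ shifts are bad.** If $r$ is bad, then $u+r$ is within $(3J+1)\tau<1/(256b)$ of an integer for some $u\in\mathrm{Crit}(M)$. The available shifts are spaced $1/(128b)$ apart modulo $1$. Each $u$ thus accounts for at most one bad shift.

**Counting histories.** Let $\mathcal T$ be the set of words all of whose prefixes, including the word itself, are mapped by $\varphi$ to bad shifts. This set is prefix-closed and carries at most $b$ values. By Lemma 6.3, $|\mathcal T|\le2b-1$. The word of each aborted attempt lies in $\mathcal T$, so one of the first $2b$ attempts completes. It returns an $\epsilon$-model by Lemma 5.3.

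Consider the tree of possible sequences of outcomes. By the parity observation, different attempts in this tree have different words. Each attempt has at most two children, and it can have two only if its word lies in $\mathcal T$. The tree therefore has at most $|\mathcal T|+1\le2b=6S^2A$ leaves. Each leaf determines the full trace and the output. ∎

## Appendix D. Hardness Result

**Theorem D.1.** *Let $S,H\ge24$, $A\ge2$, $\epsilon\le S^{-4}A^{-2}$ and $\delta<1$. Consider time-homogeneous MDPs with a known, time-independent reward and total reward in $[0,1]$. Suppose an algorithm halts almost surely on each such MDP. Suppose also that, with probability at least $1-\delta$, it returns an $\epsilon$-optimal policy from a list of size at most $k$ determined by the MDP. Then*

$$k\ge(1-\delta)\,\frac{SA\min\{S,H\}}{144}.$$

*Proof.* In this proof, put $m=\lfloor S/2\rfloor$, $n=\lfloor\min\{S,H\}/12\rfloor$ and $w=1/(6n)$. Let $c_l=lw$ for $0\le l\le3n$.

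The instances are indexed by $\mu=(\mu_{j,i})$, where $1\le j\le m$, $0\le i<n$, and each $\mu_{j,i}$ is a probability distribution on $\mathcal A$. These parameters form a product of simplices $X$ of dimension $mn(A-1)$.

**Construction.** We use an initial state $s_0$, decision states $d_1,\dots,d_m$, option states $o_0,\dots,o_{3n}$, a clock, a goal and a sink. This makes $m+3n+5\le S$ states, and any others are unreachable. The reward is $1$ at the goal and $0$ elsewhere. The transitions are as follows.

- The goal leads to the sink, which is absorbing.
- The clock moves to the goal with probability $1/H$ and otherwise stays.
- The state $s_0$ moves to a uniformly random decision state with probability $1/H$ and otherwise stays.
- At $o_l$, the first action leads to the goal with probability $c_l$ and otherwise to the sink. Every other action leads to the clock.
- At $d_j$, action $a$ leads to an option state drawn from the vector
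$$\frac1{3n+1}\Big(\mathbf 1+\sum_{i=0}^{n-1}\mu_{j,i}(a)\,(e_{3i}-e_{3i+1}-e_{3i+2}+e_{3i+3})\Big).$$

Here $e_l$ is the unit vector of $o_l$, and $\mathbf 1$ is the all-ones vector. The entries sum to one. They are nonnegative because each coordinate receives at most one negative term.

**Independent Decisions at Different Times.** Let $1\le t\le H-3$. Under every policy,

$$\Pr[s_t=d_j]=\frac{(1-1/H)^{t-1}}{Hm}\ge\frac1{3Hm}.$$

The optimal value of $o_l$ at time $t+1$ is $\max\{c_l,f_t\}$, where $f_t=1-(1-1/H)^{H-3-t}$. The function

$$f\mapsto\max\{c_{3i},f\}-\max\{c_{3i+1},f\}-\max\{c_{3i+2},f\}+\max\{c_{3i+3},f\}$$

vanishes outside $(c_{3i},c_{3i+3})$ and equals $w$ on $[c_{3i+1},c_{3i+2}]$. Let $T_i$ be the set of times $t$ with $f_t\in[c_{3i+1},c_{3i+2}]$. For $t\in T_i$, the optimal value of action $a$ at $d_j$ is a term independent of $a$ plus

$$\frac{w\,\mu_{j,i}(a)}{3n+1}.\tag{2}$$

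As $t$ decreases from $H-3$ to $1$, the number $f_t$ increases from $0$ to more than $1/2=c_{3n}$, in steps of at most $1/H$. Hence $|T_i|\ge\lfloor wH\rfloor\ge wH/2$.

For a policy $\pi$, let $v_{j,i}(\pi)$ be its most frequent action at $d_j$ over the times in $T_i$, with ties broken in a fixed order. We regard $v(\pi)$ as a vertex of $X$.

Suppose $\mu_{j,i}(v_{j,i}(\pi))=0$ for some $j,i$. Some other action has $\mu_{j,i}(a)\ge1/A$. The suboptimality of a policy is the expected sum of its gaps in optimal action value. By (2), it is at least

$$\frac{wH}{2A}\cdot\frac1{3Hm}\cdot\frac{w}{4nA}=\frac1{864\,mn^3A^2}\ge\frac4{S^4A^2}>\epsilon .$$

Therefore every $\epsilon$-optimal policy satisfies

$$\mu_{j,i}(v_{j,i}(\pi))>0\qquad\text{for all }j,i.\tag{3}$$

**Dimension Argument.** For a vertex $v$, let $F_v(\mu)$ be the probability that the returned policy has $v(\pi)=v$. The probability of halting with this outcome within a given number of episodes is a polynomial in $\mu$. So $F_v$ is lower semicontinuous. These finitely many functions sum to one, so they are all continuous.

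Fix $0<\theta<(1-\delta)/k$ and define

$$\omega_v(\mu)=\max\{F_v(\mu)-\theta,0\}\prod_{j,i}\mu_{j,i}(v_{j,i}),\qquad \Phi(\mu)=\frac{\sum_v\omega_v(\mu)\,v}{\sum_v\omega_v(\mu)} .$$

For each $\mu$, some $\epsilon$-optimal policy is returned with probability at least $(1-\delta)/k$. By (3), the denominator is positive. Thus $\Phi:X\to X$ is continuous.

A vertex of positive weight lies in the smallest face that contains $\mu$. So $\Phi$ maps every face of $X$ into itself. On the boundary of $X$, the straight-line homotopy from $\Phi$ to the identity stays in the boundary. Hence $\Phi$ has degree one and is onto.

Each value of $\Phi$ is a convex combination of fewer than $1/\theta$ vertices. Finitely many convex hulls of that many vertices can cover $X$ only if $1/\theta>\dim X+1$. Letting $\theta$ increase to $(1-\delta)/k$ gives

$$k\ge(1-\delta)\big(mn(A-1)+1\big).$$

The theorem follows from $m\ge S/3$, $n\ge\min\{S,H\}/24$ and $A-1\ge A/2$. ∎
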